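# A characterization of the coupled flow problems that have a single commodity network model

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper considers integer minimum cost flow problems in which groups of flows are tied together, as the flows of standard and foldable containers are. A coupling is a system of linear equations in integer variables, auxiliary ones included, that moves flow among terminals and conserves its total. We ask which couplings can be replaced by a single commodity network for all right-hand sides, bounds and linear or separable convex costs.

We prove that this is possible exactly when every element of the Graver basis of the system moves at most one unit between terminals. For a fixed coupling with linear costs, the network has bounded size. Consequently, for any fixed finite set of couplings, used on disjoint variables in arbitrary networks, the flow problem either reduces to one minimum cost flow problem or is strongly NP-hard.

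*Keywords:* Network flow model; Side constraints; Foldable container; Graver basis; M-convex function

## 1. Introduction

In this paper, we study when a problem with several interacting flows can be solved as a single commodity flow problem. The question comes from container planning. A shipping company with standard and foldable containers manages two flows, which interact because either type can serve a customer. Myung and Moon [15] showed that this interaction can be built into an ordinary network. They observed that their construction does not accommodate the shared vessel capacity of Moon et al. [13]. They also noted that the containers used today affect later supplies, which their model treats as given.

A modeler who meets such a constraint would like to know whether a better construction, perhaps with many new nodes and arcs, could absorb it. We answer this question for every system of linear constraints on integer variables that conserves flow, provided that the construction must work for all right-hand sides, bounds and costs. A network exists exactly when no indecomposable change of a solution moves more than one unit between the terminals of the system. If the test fails, repeated use of the system in arbitrary networks is strongly NP-hard. Thus, unless P = NP, every fixed coupling that is tractable in this sense is a single commodity network in disguise.

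Earlier studies treat particular constraints or particular transformations, and Table 1 compares them with ours. Closest to our positive result is the theory of M-convex functions [14]. Our test implies M-convexity by a standard argument, and polynomial solvability then follows from submodular flow algorithms [9]. It does not follow that a network exists, because there are M-convex functions that no network represents [8,16]. Our main contribution is that such functions cannot arise from a linear system that is M-convex for all data. The hardness proof is simple and follows the idea of [3,18].

**Table 1.** Summary of related studies.

| Paper | Constraints | Result |
|---|---|---|
| Evans et al. [2]; Soun and Truemper [21] | Shared arc capacities | Graphs that admit a single commodity form |
| Bixby and Cunningham [1] | Any linear program | Test for conversion to a network by row operations and scaling |
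| Sahni [18]; Meyers and Schulz [12] | Equal flows | NP-hardness |
| Iwata et al. [9] | M-convex boundary cost | Submodular flow algorithm |
| Moon et al. [13] | Shared vessel capacity | Integer program and heuristics |
| Myung and Moon [15] | Joint demand for two types | Network flow model |
| This study | Any fixed flow-conserving integer linear system | Network flow model or NP-hardness |

Our proof uses two matroid theorems of Seymour [19,20]; see [6] for recent work on the subject of the second. They describe the rational solutions of the system, and a separate argument is needed for the integer solutions. Section 2 defines the problem, Section 3 constructs the network and proves the two theorems, and Section 4 concludes.

## 2. Problem definition and model formulation

We use the following notation:

- $Y$: set of integer variables $z_y$
- $X$: set of terminals
- $A$: integer matrix of the constraints $Az=b$
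- $B$: integer matrix such that $(Bz)_x$ is the net flow delivered to terminal $x$
- $l,u$: finite integer bounds on $z$
- $c_y$: convex piecewise linear cost of $z_y$, with integer breakpoints and slopes.

The pair $(A,B)$ is a *coupling* if it conserves flow, that is,

$$\sum_{x\in X}(Bz)_x=0\quad\text{whenever } Az=0. \tag{1}$$

We call $b,l,u,c$ its *data*. Any linear side constraints on a group of arcs form a coupling: the ends of the arcs are the terminals, and slack or auxiliary variables have zero columns in $B$. The *value function* is

$$\varphi(s)=\min\Big\{\sum_y c_y(z_y): Az=b,\ Bz=s,\ l\le z\le u,\ z\in\mathbb Z^Y\Big\}. \tag{2}$$

A *network model* for given data is a directed network that contains $X$ and has integer supplies, integer bounds and linear costs. For every integer $s$, the least cost of a flow that leaves excess $s$ at $X$ and balances all other nodes must equal $\varphi(s)$, up to an additive constant. Infeasibility counts as cost $+\infty$.

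For a finite set $\mathcal C$ of couplings, the *coupled flow problem* CFP($\mathcal C$) is the integer minimum cost flow problem on an arbitrary network to which any number of copies of members of $\mathcal C$ are attached. Each copy has its own variables and data, and its terminals are nodes of the network.

A vector $z'$ *has the signs of* $z$ if each $z'_y$ is zero or has the sign of $z_y$. It *conforms to* $z$ if, in addition, $|z'_y|\le|z_y|$ for all $y$. A *Graver element* of a lattice is a nonzero lattice vector to which no other nonzero lattice vector conforms. Every lattice vector is a sum of Graver elements that conform to it [7]. A *circuit* of a linear space is a nonzero vector of minimal support, and every vector of the space is a sum of circuits that have its signs.

We call the coupling *light* if

$$\|Bg\|_1\le 2\quad\text{for every Graver element } g \text{ of } \{z\in\mathbb Z^Y:Az=0\}. \tag{3}$$

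By (1), this means that $Bg$ is zero or a difference of two unit vectors.

Finally, $f$ is *M-convex* if, whenever $f(s)$ and $f(s')$ are finite and $s_i>s'_i$, there is a $j$ with $s_j<s'_j$ and

$$f(s)+f(s')\ge f(s-e_i+e_j)+f(s'+e_i-e_j).$$

In three variables, the domain of such a function and its set of minimizers are each described by bounds on the coordinates and a fixed coordinate sum [14].

## 3. Network flow model

In this section, we construct a network model for a light coupling. We first cut the rational system into pieces with at most three attachments. We then group the pieces so that integer solutions decompose as well. Last, we replace each group by a network. Matroid terminology follows [17].

### 3.1. Junctions and pieces

Let $(A,B)$ be light. Identify each variable $y$ with the column $(A_y,B_y)$ and each terminal $x$ with $(0,e_x)$. Write $\langle S\rangle$ for the rational span of $S$, and let $W=\langle X\cup Y\rangle$. By (1), there is a linear function $\sigma$ on $W$ that equals 1 on $X$ and 0 on $Y$.

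A *junction set* is a linearly independent set $J$ with $X\subseteq J\subset W$ on which $\sigma=1$. Let
$$V_J=\Big\{z\in\mathbb Q^Y:\sum_y z_y\,y\in\langle J\rangle\Big\}.$$
For $z\in V_J$, the *boundary* $\partial z$ is $\sum_y z_y\,y$, written in the basis $J$. Its coordinates sum to zero. We have $Az=0$ exactly when $z\in V_J$ and $\partial z$ is supported on $X$, and then $\partial z=Bz$.

We call $J$ *admissible* if the boundary of every circuit of $V_J$ is a multiple of a difference $v-w$ of junctions. Equivalently, $\langle Y'\rangle\cap\langle J\rangle$ is spanned by such differences for every $Y'\subseteq Y$. The set $X$ is admissible, because primitive integer circuits are Graver elements. A space spanned by differences consists of the vectors that sum to zero on each block of some partition of $J$. Hence deleting nonterminal junctions preserves admissibility.

The *pieces* $Y_k$ are the connected components of the matroid of $Y$ modulo $\langle J\rangle$. Thus $V_J=\bigoplus_k V_k$, where $V_k$ is supported on $Y_k$. The *junctions of piece $k$*, denoted $J_k$, are those that occur in $\partial V_k$.

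**Lemma 1.** *Let $V\subseteq\mathbb Q^E$ be a space whose circuits form a connected matroid on $E$, and let $\alpha,\beta$ be nonzero linear functions on $V$.*

*(a) Some circuit $g$ has $\alpha(g)\ne0$ and $\beta(g)\ne0$.*

*(b) Some $f\in V$ has full support and satisfies $\alpha(z)>0$ for every nonzero $z\in V$ with the signs of $f$.*

**Proof.** (a) The coordinate functions represent the dual matroid, which is connected and stays connected when $\alpha$ and $\beta$ are added. So the space $\{(z,\alpha(z),\beta(z))\}$ has a circuit that contains both new coordinates. Its first component is a circuit of $V$.

(b) For positive weights $t$, let $f(t)$ minimize $\frac12\sum t_yz_y^2-\alpha(z)$ over $V$. Then $\alpha(z)=\sum t_yf_y(t)z_y$ on $V$, so it suffices that $f(t)$ have full support. Given $y$, part (a) yields a circuit $g$ with $g_y\ne0$ and $\alpha(g)\ne0$. As the weights outside the support of $g$ tend to infinity, $f(t)$ tends to a nonzero multiple of $g$. Thus each $f_y(t)$ is a nonzero rational function of $t$, and a generic $t$ works. □

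If $J$ is admissible, Lemma 1(a) shows that any two junctions $v,w\in J_k$ are joined by a *link*, that is, a circuit of $V_k$ with boundary $v-w$.

We use the following known results.

- **(S1)** Any two elements of a 3-connected nonbinary matroid lie in a $U_{2,4}$ minor [19].
- **(S2)** Three elements of a 3-connected, internally 4-connected binary matroid lie in a common circuit, unless they form a cocircuit or the matroid is graphic and they are edges with a common vertex [20].
- **(S3)** A rational representation of a graphic matroid is unique up to a linear isomorphism and scaling of the elements [17].

**Lemma 2.** *There is an admissible $J$ with $|J_k|\le3$ for every piece.*

**Proof.** Take a maximal admissible set and regard it as the terminal set. It suffices to prove the following for any finite configuration $(X,Y,\sigma)$ as above: if $X$ is admissible and no larger junction set is, then every piece has at most three junctions. We use induction on $\dim W$.

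Suppose that $|J_k|\ge4$. The pieces are independent modulo $\langle X\rangle$, so an admissible enlargement for $(J_k,Y_k)$ would give one for $(X,Y)$. We may therefore assume that $Y$ is a single piece with junctions $X$, where $|X|\ge4$. Then $Y\not\subseteq\langle X\rangle$. Let $M$ be the simple matroid of the nonzero vectors among $X$, $Y$ and all differences $x-x'$ of terminals. The terminals and their differences form the matroid of a complete graph.

*Case 1: $M$ has a partition into nonspanning sets $E_1,E_2$ with $\dim(\langle E_1\rangle\cap\langle E_2\rangle)\le2$.*

A graph or its complement is connected, so we may assume that $X\subset\langle E_2\rangle$. Let $Y_1$ be a connected component of $Y\setminus\langle E_2\rangle$ modulo $\langle E_2\rangle$. Put $Y_2=Y\setminus Y_1$, $W_2=\langle X\cup Y_2\rangle$ and $\Gamma=\langle Y_1\rangle\cap W_2$. Then $W_2\ne W$ and $\Gamma=\langle Y_1\rangle\cap\langle E_2\rangle$. So $\dim\Gamma\le2$, and $Y_1$ is connected modulo $\Gamma$.

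Replace $Y_1$ by the set $Y_1'$ of nonzero vectors $\sum g_y\,y$, taking one $g$ for each circuit of $Y_1$ modulo $\Gamma$. Since $\dim\Gamma\le2$, the spaces $\langle Y'\rangle\cap\Gamma$ with $Y'\subseteq Y_1$ are exactly the spans of subsets of $Y_1'$. Hence a junction set in $W_2$ is admissible for the new configuration exactly when it is admissible for the old one. By induction, every new piece has at most three junctions.

If $\Gamma\subseteq\langle X\rangle$, connectivity gives $Y=Y_1$. This is impossible, because the boundaries of the links span a space of dimension $|X|-1\ge3$.

Otherwise, we claim that the vectors of $Y_1'\setminus\langle X\rangle$ span $\Gamma$ and lie in one new piece $Y_0'$. This is clear if $\dim\Gamma=1$. If $\dim\Gamma=2$, then $Y_1'$ has at least three directions, since Lemma 1(a) rules out two. Modulo $\langle X\rangle$, either these directions are pairwise independent in a plane, or at most one vanishes and the others are parallel. The claim holds in both cases.

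Now $Y_0=Y_1\cup(Y_0'\cap Y_2)$ satisfies $\langle Y_0\rangle\cap W_2=\langle Y_0'\rangle$. It is therefore separated from the rest of $Y$ modulo $\langle X\rangle$, and so $Y_0=Y$. But then $\langle Y\rangle\cap\langle X\rangle=\langle Y_0'\rangle\cap\langle X\rangle$ involves at most three terminals, a contradiction.

*Case 2: there is no such partition.*

Then $M$ is 3-connected, and every 3-separation has a side of rank 2. Adding the differences to $Y$ leaves $X$ admissible. So if a circuit $C$ of $M$ meets $X$, then $\langle C\setminus X\rangle$ contains $x-x'$ for some distinct $x,x'\in C\cap X$. Hence $C\cap X=\{x,x'\}$, and applying $\sigma$ shows that their coefficients in the dependency are opposite.

If $M$ were nonbinary, (S1) would give a $U_{2,4}$ minor on $\{x_1,x_2,e,e'\}$ with $x_1,x_2\in X$. Its circuits $\{x_1,x_2,e\}$ and $\{x_1,x_2,e'\}$ both have coefficients $(1,-1)$ on $x_1,x_2$. Their difference makes $\{e,e'\}$ dependent, which is false. Thus $M$ is binary. Its lines have at most three points, so it is internally 4-connected.

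No circuit contains three terminals $x_1,x_2,x_3$. They do not form a cocircuit, since they meet the circuit $\{x_1,x_4,x_1-x_4\}$ once. By (S2), $M$ is the matroid of a simple 3-connected graph in which they share a vertex $r$. Every other terminal lies in a triangle with each of them, so it is also incident with $r$. The set $X$ is a cocircuit, because the other elements span $\ker\sigma$. Hence $X$ is the whole star of $r$.

By (S3), $W$ has a basis $(w_v)_{v\ne r}$ such that each edge $vv'$ is parallel to $w_v-w_{v'}$, where $w_r=0$. The graph minus $r$ is connected, so $\sigma$ is constant on this basis, and we scale the constant to 1. The basis is an admissible junction set larger than $X$, a contradiction. □

### 3.2. Integer solutions

From now on, $J$ is inclusionwise minimal among the sets in Lemma 2. Let $G$ be the graph on $J$ in which two junctions are adjacent if they belong to a common piece. For a set $K$ of pieces, let $L(K)$ be the lattice of integer vectors in $\bigoplus_{k\in K}V_k$ that have an integer boundary.

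**Lemma 3.**

*(a) For $S\subseteq J$, the graph $G$ has $\min\{|S|,4\}$ disjoint paths from $S$ to $X$, each meeting $S$ only at its start and $X$ only at its end. Their edges lie in distinct pieces, none with $J_k\subseteq S$.*

*(b) Every link is an integer vector.*

*(c) If the pieces of $K$ have at most four junctions in total, then $\|\partial g\|_1\le2$ for every Graver element $g$ of $L(K)$.*

**Proof.** (a) If the paths do not exist, Menger's theorem gives a separator $T$ with $|T|<\min\{|S|,4\}$. The set $U$ of junctions outside $T$ that cannot reach $X$ in $G-T$ is nonempty. When $U$ is deleted from $J$, the pieces that meet $U$ regroup into pieces with junctions in $T$, and the other pieces are unchanged. This contradicts minimality.

Two path edges in one piece share a junction, so they are consecutive and can be shortcut. Every path edge has an end outside $S$.

(b) Apply (a) to $S=J_k$, and extend a link of piece $k$ by links along the paths from its two ends. The result $h$ is a circuit of $\ker A$ with $Bh=e_x-e_{x'}$. Its primitive integer multiple is a Graver element, so by (3) it is $\pm h$.

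(c) Let $S$ be the set of junctions of $K$. Send $\partial g$ to $X$ along the paths in (a). By (b), this gives an integer vector $\hat g\in\ker A$ with $\|B\hat g\|_1=\|\partial g\|_1$. An integer kernel vector that conforms to $\hat g$ carries a constant integer amount along each path. Its restriction to $K$ thus lies in $L(K)$, equals $0$ or $g$, and determines the rest. So $\hat g$ is a Graver element, and (3) applies. □

**Lemma 4.** *Let $\psi_1,\psi_2$ be homomorphisms from a lattice $\Lambda\subseteq\mathbb Z^E$ to abelian groups. Suppose that on every Graver element at least one of them vanishes. Then $E$ has a partition $E_1,E_2$ such that $\Lambda$ is the direct sum of its sublattices supported on $E_1$ and on $E_2$, with $\psi_2=0$ on the first and $\psi_1=0$ on the second.*

**Proof.** We claim that Graver elements $g,h$ with $\psi_1(g)\ne0$ and $\psi_2(h)\ne0$ have disjoint supports. Otherwise, choose an overlapping pair of least total $\ell_1$ norm, with signs such that $\|g+h\|_1<\|g\|_1+\|h\|_1$. Both homomorphisms are nonzero on $g+h$. A conformal decomposition of $g+h$ therefore has distinct terms $g',h'$ with $\psi_1(g')\ne0$ and $\psi_2(h')\ne0$. By symmetry, assume that $\|g'\|_1<\|g\|_1$. By the choice of the pair, $g'$ is disjoint from $h$. Then $g'$ conforms to $g$, a contradiction.

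Let $E_1$ be the union of the supports of the Graver elements with $\psi_1\ne0$, and let $E_2=E\setminus E_1$. For $j\in E_2$, apply the claim with the coordinate $z_j$ in place of $\psi_2$. It shows that every Graver element is supported in $E_1$ or in $E_2$. The statement follows. □

The next lemma shows that integrality cannot tie together more than three junctions.

**Lemma 5.** *The pieces can be partitioned into groups $K$, each with at most three junctions in total, such that $L(\text{all pieces})=\bigoplus_K L(K)$.*

**Proof.** *Step 1: generators.* The integer points of a rational space are generated by its integer circuits. Indeed, write the space as a kernel, and for a prime $p$ choose a column basis whose determinant is divisible by the least power of $p$. By Cramer's rule, the fundamental circuits have denominators prime to $p$. So the sublattice generated by the circuits has index prime to $p$.

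Apply this to the space $\{(z,\partial z):z\in V_J\}$, and let $(z,\partial z)$ be an integer circuit of it. Write $z$ as a sum of circuits of $V_J$ that have its signs. If one of them has zero boundary, then $z$ is a multiple of it and lies in one piece. Otherwise they form a flow on $J$. This flow contains a simple cycle, or a simple path with both ends in the support of $\partial z$. By minimality,
$$z=\lambda(g_1+\dots+g_r),$$
where the $g_i$ are the links of that cycle or path.

For a path, $\lambda$ is an integer. If $\lambda$ is an integer or only one piece is used, then $z\in\bigoplus_k L(\{k\})$. We call the remaining generators *fractional cycles*. The part of a fractional cycle on a nonempty proper subset of its pieces has a noninteger boundary.

Suppose that two links $g_1,g_2$ of a fractional cycle lie in one piece, so that they are consecutive. By minimality of $z$, the map $\partial$ is injective on the vectors of that piece supported within $z$. These vectors are therefore spanned by $g_1$ and $g_2$. Moreover, $g_1$ and $g_2$ have disjoint supports. Otherwise some $g_1-\mu g_2$ with $\mu>0$ would be a circuit whose boundary has three nonzero coordinates.

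*Step 2: the pieces of a fractional cycle $z$ have at most three junctions in total.* Suppose not. Apply Lemma 3(a) to these junctions, and obtain four paths, from $s_j$ to a terminal $x_j$ for $j=1,\dots,4$.

If $s_j$ is not on the cycle, it is the third junction of a piece that contains just one link of the cycle, say between $v$ and $w$. Choose such a piece, call it *special*, and replace the edge $vw$ by $vs_j$ and $s_jw$. Different $s_j$ have different special pieces. We obtain a simple cycle $Z$ through $s_1,\dots,s_4$, numbered in cyclic order. Orient $Z$ and the four paths from $x_2,x_4$ toward $x_1,x_3$.

We define $f\in\ker A$ so that it carries one unit on each edge of $Z$ and two units on each path. Outside the special pieces, we use the oriented links.

In a special piece, apply Lemma 1(b), with $\alpha$ equal to plus or minus the $s_j$ coordinate of the boundary, as the orientation requires. Every circuit with the signs of the resulting vector carries a positive amount on one of the two new oriented edges. Both edges occur, since these circuits span $V_k$. Adding such circuits and scaling gives a vector of full support that carries one unit on each. This defines $f$, and the support of $f$ contains that of $z$.

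For a suitable large integer $N$, the vector $z+Nf$ is an integer kernel vector with the signs of $f$. Its component in some piece has a noninteger boundary. The same is then true of some Graver element $g$ in its conformal decomposition.

By Step 1 and the choice of $f$, the vector $g$ induces nonnegative amounts on the oriented edges of $Z$ and of the paths. Since $Bg$ is an integer vector, the amounts on the paths are integers. The amounts on $Z$, measured in one cyclic direction, are therefore congruent modulo 1. They are not integers, so they are all nonzero. It follows that $Bg$ is nonzero at all of $x_1,\dots,x_4$, contrary to (3).

*Step 3: the groups.* Join two pieces if they lie on a common fractional cycle, and let the groups be the connected classes. Step 1 gives the direct sum.

Suppose that a group has more than three junctions. Start from one of its fractional cycles, and add overlapping ones until the number of junctions first exceeds three. A shared piece has at least two junctions. By Step 2, we obtain a set $K$ of pieces, connected by fractional cycles, with exactly four junctions. Two of these, $p$ and $q$, lie in no common piece of $K$.

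Let $K_p$ and $K_q$ be the pieces of $K$ that contain $p$ and $q$, respectively, and let $K_0$ be the rest. A fractional cycle within $K_p\cup K_q$ cannot meet both sets. Otherwise, by Step 2, its pieces would have junctions $\{p,v\}$ or $\{q,v\}$ for a single $v$, which is impossible for a simple cycle. Thus $L(K_p\cup K_q)=L(K_p)\oplus L(K_q)$.

Let $\Lambda$ be the projection of $L(K)$ onto the variables of $K_0$. For $h\in\Lambda$, the parts of a preimage in $K_p$ and $K_q$ are determined modulo $L(K_p)$ and $L(K_q)$. This defines homomorphisms $\psi_p$ and $\psi_q$ on $\Lambda$.

Suppose that both are nonzero on a Graver element $h$ of $\Lambda$. Take a preimage of $h$. On every piece of $K_p$, add a large multiple of the vector from Lemma 1(b) for the $p$ coordinate of the boundary, staying in $L(K)$. Do the same for $q$. Some Graver element $g$ in a conformal decomposition of the result projects to $h$. It is nonzero on both $K_p$ and $K_q$, so $\partial g$ is positive at both $p$ and $q$. This contradicts Lemma 3(c).

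Lemma 4 therefore splits $\Lambda$. Hence $L(K)$ is a direct sum over two sets of variables, one containing $K_p$ and the other containing $K_q$. Each piece is connected and so lies on one side. Each fractional cycle in $K$ also lies on one side, because its part on either side has an integer boundary. This contradicts the connectivity of $K$. □

### 3.3. A network for three terminals

We first record a standard exchange argument.

**Lemma 6.** *Let $\partial$ be a linear map on a lattice that sends every Graver element to zero or to a difference of unit vectors. Then the minimum $f(s)$ of a separable convex cost over the lattice points $z$ within given bounds with $\partial z=s$ is M-convex, provided the minima are attained.*

*Moreover, if there are three terminals and $f(s+e_i-e_j)$ is finite, any optimum for $s$ becomes an optimum for $s+e_i-e_j$ by adding at most two Graver elements.*

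**Proof.** Let $z,z'$ be optimal for $s,s'$, with $s_i>s_i'$. The terms of a conformal decomposition of $z-z'$ form a flow among the terminals. This flow contains a simple path to $i$ from some $j$ with $s_j<s_j'$. Let $h$ be the sum of the terms on this path. Then $z-h$ and $z'+h$ respect the bounds and, by convexity, cost no more in total than $z$ and $z'$. Both statements follow. □

Let $f$ be integer valued and M-convex on $\Delta=\{t\in\mathbb Z_{\ge0}^3:t_1+t_2+t_3=2m\}$. Divide $\Delta$ into unit triangles:

- $U_t$ has vertices $t+e_i$, where $t\ge0$ has sum $2m-1$;
- $D_t$ has vertices $t+e_i+e_j$ with $i\ne j$, where $t\ge0$ has sum $2m-2$.

Let $p(C)$ be the gradient of the affine interpolation of $f$ on a triangle $C$, normalized by $p_1=0$. The exchange inequality for $t+2e_j$ and $t+e_i+e_k$, where $\{i,j,k\}=\{1,2,3\}$, gives

$$p(U_{t+e_j})-p(D_t)=\gamma\,(1,1,1)+\kappa e_j\quad\text{with }\kappa\ge0, \tag{4}$$

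where $\gamma$ and $\kappa$ depend on $t$ and $j$. In particular, the interpolation is convex. These are the rhombus inequalities of hives [10], and the network below is adapted from the planar networks of total positivity [4,22].

Our network has a node for each triangle, with supply 1 at each $U_t$ and demand 1 at each $D_t$. All arcs have capacity 1.

- An arc of *type $j$* goes from $U_{t+e_j}$ to $D_t$ and costs $-\gamma$.
- An *exit arc* goes from $U_t$ to terminal 1 if $t_2=0$ and $t_1<m$, to terminal 3 if $t_2=0$ and $t_1\ge m$, and to terminal 2 if $t_1=0$. An exit arc to terminal $i$ costs $-p_i(U_t)$.

**Lemma 7.** *For $s\in\Delta$ with $1\le s_1,s_3\le m-1$, the least cost $\nu(s)$ of delivering $(m-s_1,\,2m-s_2,\,m-s_3)$ to the terminals is $f(s)$ plus a constant. This remains true if all triangles with the same gradient are merged into one node.*

**Proof.** We give a flow and matching node potentials. Put a triangle with index $t$ in

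- class 2 if $t_1\ge s_1$ and $t_3\ge s_3$;
- class 3 if $t_1<s_1$ and $t_2<s_2$;
- class 1 if $t_2\ge s_2$ or $t_3<s_3$.

Exactly one case holds, and the condition for class $j$ does not involve $t_j$. Let each $U_t$ of class $j$ send its unit to $D_{t-e_j}$ if $t_j>0$, and through its exit arc otherwise. The latter happens only for $j=1,2$. Every $D_t$ receives one unit, and counting the exits gives the stated deliveries.

Let $p^0$ be the gradient of any triangle with vertex $s$, and put $q(C)=p(C)-p^0$. We have

$$q_i(U_t)\ge q_j(U_t)\quad\text{if } t_i\ge s_i \text{ and } t_j<s_j. \tag{5}$$

For $t=s-e_j$, this follows from convexity. By (4), $q_i-q_j$ does not decrease when $t$ moves by $e_k-e_j$ or by $e_i-e_k$. These moves, in this order, reach all the other $t$ in (5).

Give terminal $i$ the potential $-p_i^0$. Give triangle $C$ the potential $\pi(q(C))$, where
$$\pi(q)=\max\{q_1,q_2\}+\min\{q_1,q_3\}-q_1 .$$
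The reduced cost of an arc of type $j$ from $U$ to $D$ is then $\pi(q(D)+\kappa e_j)-\pi(q(D))$. The reduced cost of an exit arc from $U$ to terminal $i$ is $\pi(q(U))-q_i(U)$. We use (5) to check that used arcs have nonpositive reduced cost and unused arcs have nonnegative reduced cost. In each case, $U_t$ is the tail of the arc.

*Types 2 and 3.* The function $\pi$ is nondecreasing in $q_2$ and $q_3$, so these reduced costs are nonnegative. For a used arc of type 2, $q_2\le q_1$ at $U_t$, so the reduced cost is zero. For a used arc of type 3, $t_3>s_3$. By (4), $q_3-q_1$ has the same value at the head as at $U_{t-e_3+e_2}$, where it is nonnegative. The reduced cost is again zero.

*Type 1.* The slope of $\pi$ in $q_1$ is $+1$ when $q_2<q_1<q_3$, is $-1$ when $q_3<q_1<q_2$, and is zero otherwise. For an unused arc, $t_3\ge s_3$ and $t_2<s_2$. So $q_3\ge q_2$, and the slope is nonnegative. For a used arc, there are three cases.

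- If $t_2\ge s_2$ and $t_3<s_3$, then $q_2\ge q_3$.
- If $t_2\ge s_2$ and $t_3\ge s_3$, then $t_1<s_1$, so $q_1\le q_2$ at the tail.
- If $t_2<s_2$ and $t_3<s_3$, then $t_1>s_1$. Comparison with $U_{t-e_1+e_2}$ gives $q_1\ge q_3$ at the head.

In none of these cases does the slope $+1$ occur between head and tail.

*Exits to terminal 1.* If the arc is used, then $q_1\ge q_2$ and $\pi=\min\{q_1,q_3\}\le q_1$. Otherwise $q_3\ge q_1$ and $\pi=\max\{q_1,q_2\}\ge q_1$.

*Exits to terminal 3.* Here $q_1\ge q_2$, so $\pi=\min\{q_1,q_3\}\le q_3$. If the arc is unused, then $t_3<s_3$, so $q_1\ge q_3$ and equality holds.

*Exits to terminal 2.* If the arc is used, then $q_2\ge q_1$ and $\pi\le q_2$. Otherwise $q_3\ge q_1$ and $\pi=\max\{q_1,q_2\}\ge q_2$.

Our flow thus minimizes the total reduced cost. The cost of any flow with the deliveries for $s'$ equals its total reduced cost plus $p^0\cdot s'$ plus a constant. Hence $\nu(s')-p^0\cdot s'$ is minimized at $s'=s$.

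For two adjacent allowed points, choose $p^0$ from a triangle that contains both. Both points then minimize this expression, so $\nu-f$ has the same value at both. Therefore $\nu-f$ is constant.

The potentials depend only on the gradients, so the same proof applies after merging. □

### 3.4. Validity of the model

The following theorem shows that condition (3) describes exactly the couplings that a network can replace.

**Theorem 1.** *For a coupling $(A,B)$, the following are equivalent:*

*(a) it is light;*

*(b) it has a network model for every choice of data;*

*(c) its value function is M-convex for every choice of data.*

*For a fixed light coupling, the model can be constructed in polynomial time. Its numbers of nodes and arcs are bounded by a polynomial in the number of linear segments of the costs, and hence by a constant when the costs are linear.*

**Proof.** A network is itself a light coupling, since its Graver elements are paths and cycles. So (b) implies (c) by Lemma 6.

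Suppose that a Graver element $g=g^+-g^-$ violates (3), where $g^+,g^-$ are its positive and negative parts. Take

$$b=Ag^-,\qquad l=0,\qquad u=g^++g^-. \tag{6}$$

For any feasible $z$, the vector $z-g^-$ conforms to $g$. So the only feasible points are $g^-$ and $g^+$. The domain of $\varphi$ consists of two points at $\ell_1$ distance at least 4, and $\varphi$ is not M-convex. Thus (c) implies (a).

Now assume (a). If (2) is infeasible for every $s$, any infeasible network is a model. Otherwise, fix an integer solution $z^0$ of $Az=b$ and measure all variables from $z^0$. For each group $K$ of Lemma 5, let $f_K(s_K)$ be the least cost of its variables over the vectors in $L(K)$ that respect the bounds and have boundary $s_K$. By Lemma 5,
$$\varphi(Bz^0+s)=\min\Big\{\sum_K f_K(s_K):\ \sum_K s_K \text{ equals } s \text{ on } X \text{ and } 0 \text{ on } J\setminus X\Big\}.$$
It suffices to model each $f_K$, glue the models at the junctions, and add supplies $Bz^0$ at $X$.

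Add dummy junctions so that $K$ has three. By Lemmas 3(c) and 6, $f_K$ is M-convex, so its domain is given by bounds on the three coordinates. Add three unbounded variables that move flow between the pairs of junctions. Charge each a large constant times its absolute value, where the constant exceeds the range of the original cost within the bounds. By Lemma 6, the new value function $\tilde f$ is M-convex. It is finite on the whole lattice plane and agrees with $f_K$ on the domain of $f_K$.

Translate coordinates and choose $m$ so that this domain lies in the range allowed in Lemma 7. Apply that lemma to $\tilde f$. Reverse all arcs, negate the supplies, and adjust the supplies at the terminals. Finally, attach each terminal to its junction by an arc whose bounds are those of the domain. This is a model of $f_K$, which proves (b).

It remains to bound the size and the running time. The junctions, the groups and their Graver elements depend only on $(A,B)$. By Lemma 6, every difference $\tilde f(s+e_i-e_j)-\tilde f(s)$ is the change in cost caused by adding one of a fixed finite set of vectors. If each cost has at most $\rho$ segments, a fixed shift of one variable changes its cost by one of $O(\rho)$ amounts. So there are polynomially many candidate gradients in $\rho$, and they can be listed. The merged network has one node for each gradient that occurs. After loops are deleted and parallel arcs of equal cost are combined, it has the stated size.

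For a candidate $p$, the triangles with gradient $p$ are those whose vertices all minimize $\tilde f(t)-p\cdot t$ over $\Delta$. The set of minimizers is a polygon given by coordinate bounds. These bounds, like those of the domain, are found by integer programming in fixed dimension [11]. The supplies and capacities of the merged network are numbers of unit triangles in these polygons and of unit edges on their sides. They are computed directly from the bounds. □

The following theorem shows that a coupling without a network model makes the flow problem hard.

**Theorem 2.** *Let $\mathcal C$ be a fixed finite set of couplings. If all of them are light, then CFP($\mathcal C$) reduces in polynomial time to one minimum cost flow problem, whose network has linear size when the costs are linear. Otherwise, deciding the feasibility of CFP($\mathcal C$) is strongly NP-hard.*

**Proof.** In the first case, replace every copy by its network model and find an integer optimal flow. Recover the variables of each copy from its deliveries by solving (2) in fixed dimension.

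In the second case, we reduce from three-dimensional matching [5], with $n$ elements in each class. Let $g$ violate (3), and put $d=Bg$. For each triple, take a copy of the coupling with data (6) and private terminal nodes. Cancel $Bg^-$ by supplies, so that the copy delivers either $0$ or $d$.

At terminal $x$, attach $|d_x|$ arcs of capacity 1, leaving $x$ if $d_x>0$ and entering it if $d_x<0$. These $\|d\|_1\ge4$ arcs all carry 0 or all carry 1. Number them in the same way in every copy. For $i=1,2,3$, join arc $i$ to a node for the $i$th element of the triple, and require exactly one unit to be exchanged with that node. For $i\ge4$, join arc $i$ to a node common to all copies, and require exactly $n$ units. A feasible flow exists exactly when $n$ of the triples cover all elements. □

The two theorems explain the three couplings discussed by Myung and Moon [15].

- The joint demand $x^S+x^F=D$ draws on two terminals. Its Graver elements are $\pm(1,-1)$, so it is light. Their network is a model of this coupling, with the folding charge as a convex cost.
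- The vessel capacity $Nf^S+f^F+r=NK$, with slack $r$, ties together two arcs with four distinct ends. The Graver element $g=(1,-N,0)$ has $\|Bg\|_1=2N+2$. No network can replace this constraint for all data.
- If used containers return later as supplies of their own type, then $x^S$ and $x^F$ become arcs with four distinct ends, and $\|Bg\|_1=4$. No network can replace this coupling for all data either.

Light couplings need not resemble networks. For example, let $q_1,q_2,q_3$ be three variables in any system of difference constraints, and let the terminals receive $q_1-q_2$, $q_2-q_3$ and $q_3-q_1$. Decomposition by level sets shows that this coupling is light.

Nor can the test be read from the linear relaxation. Consider $2s_i=z_i-z_{i+1}$ around a ring, where terminal $i$ receives $s_i$. The relaxation is a network for every ring length. The coupling is light for three terminals, but not for four, where $z=s=(1,-1,1,-1)$ is a Graver element.

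## 4. Conclusions

We have characterized the flow-conserving integer linear couplings that can be replaced by a single commodity network for all data. They are the couplings whose Graver elements move at most one unit between terminals. Every other fixed coupling makes the flow problem on arbitrary networks strongly NP-hard.

The characterization allows all bounds, including bounds on slack variables. A coupling that fails the test may still be tractable for restricted data or on restricted networks. Our bounds on size and running time treat the coupling as fixed. It would be interesting to know whether they can be made polynomial in the size of the coupling, for instance when its matrix is totally unimodular.
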